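# New code upper bounds near the zeros of Krawtchouk and Hahn polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract—** Let $A(n,d)$ be the largest size of a binary code of length $n$ and minimum distance at least $d$. Let $z_k$ be the largest zero of the $k$th Krawtchouk polynomial in the variable $n-2d$, so that $z_2=\sqrt n$. For $2\le k=o(n)$ we prove that $A(n,d)\le(1+o(1))\binom nk$ if $n-2d\le z_k-\varepsilon$ with $\varepsilon>0$ fixed, and that $A(n,d)\le(2+o(1))\binom nk$ if $n-2d\le z_k+o((n/k)^{1/4})$. For $k=2$ both constants are best possible.

If $d$ is even and $\sqrt n-(n-2d)\to\varepsilon\in(0,1)$, the first bound is smaller than the optimum of Schrijver's semidefinite program by a factor of at least $2/(1+\varepsilon)-o(1)$. For fixed $k$, an explicit form of the second bound is smaller than the optimum of Delsarte's linear program by a factor that reaches order $n^{1/4}$. We also prove a bound of the second kind, with constant 1, for codes of constant weight $w\le(\frac12-\varepsilon)n$ and $2\le k=o(w)$.

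**Index Terms—** codes, constant-weight codes, Delsarte bound, Kerdock codes, orthogonal polynomials, semidefinite programming, Terwilliger algebra, upper bounds.

## I. DESCRIPTION OF THE METHOD

We give upper bounds on $A(n,d)$ for $d$ slightly below $n/2$, and corresponding bounds on the largest size $A(n,d,w)$ of such a code of constant weight $w$. In one range of distances they improve Schrijver's bound [18] by a factor approaching 2. In another they improve the Delsarte bound [5] by a power of $n$.

The idea is to attach to a code a matrix of rank at most $\binom nk$, and to show that it is close to the identity plus a sparse matrix. The sparse part is controlled by looking at arbitrarily many code words at once, where Schrijver's program looks at three.

This section states the results. Section II proves the bounds on $A(n,d)$, and Section III treats constant-weight codes. Section IV proves the comparisons by constructing feasible solutions of the two programs. All asymptotic notation refers to $n\to\infty$.

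### A. The polynomials

Words are subsets of $\{1,\dots,n\}$. Let $\Omega$ be either the *cube* of all words or the *slice* of words of weight $w\le n/2$, and put $v:=n-w$. Define, respectively,
$$t(X,Y):=1-\frac{2|X\triangle Y|}{n}\qquad\text{or}\qquad t(X,Y):=1-\frac{n|X\triangle Y|}{2wv}.\tag{1}$$
This is the inner product of unit vectors $\hat X,\hat Y$, the centred and normalised incidence vectors.

Let $p_0,p_1,\dots$ be the orthonormal polynomials, with positive leading coefficients, for the distribution of $t(X,Y)$ with $X,Y$ uniform in $\Omega$. They are Krawtchouk or Hahn polynomials. By [5], the matrix $(p_l(t(X,Y)))_{X,Y\in\Omega}$ is positive semidefinite of rank $m_l=p_l(1)^2$. Here $m_l=\binom nl$ for the cube, and $m_l=h_l:=\binom nl-\binom n{l-1}$ for the slice. Put $G_l:=p_l/p_l(1)$, and write
$$tp_l=\alpha_{l+1}p_{l+1}+\beta_lp_l+\alpha_lp_{l-1},\qquad \alpha_0=0.\tag{2}$$
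We consider degrees $k\ge2$ for which
$$0=\beta_0\le\dots\le\beta_{2k},\qquad \frac1{2n}\le\alpha_{l+1}^2-\alpha_l^2\le\frac3{2n}\quad(0\le l<2k).\tag{3}$$

Let $\tau_k$ be the largest zero of $p_k$. The zeros are the eigenvalues of the nonnegative tridiagonal $k\times k$ matrix given by (2). Hence they lie in $[-\tau_k,\tau_k]$, and $\tau_k\ge\alpha_{k-1}\ge\alpha_k/2$.

For the cube, $\beta_l=0$ and $\alpha_l^2=l(n-l+1)/n^2$. So (3) holds if $k\le n/8$, and then $z_k:=n\tau_k\le2\sqrt{kn}$. As the zeros are symmetric about 0, on the cube we have
$$|G_k(t)|\le|t|^k\qquad(\tau_k\le|t|\le1).\tag{4}$$

### B. Application to coding

Let $2\le k=o(n)$. Theorems 1 and 2, which conclude Section II, give
$$A(n,d)\le(2+o(1))\tbinom nk\quad\text{if } n-2d\le z_k+o((n/k)^{1/4}),\tag{5}$$
$$A(n,d)\le(1+o(1))\tbinom nk\quad\text{if } n-2d\le z_k-\varepsilon,\ \ \varepsilon>0\text{ fixed}.\tag{6}$$

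For $n=4^m$, the Kerdock code [8] has $n^2$ words and minimum distance $(n-\sqrt n)/2$. So (5) determines $A(n,d)$ asymptotically on a growing interval of distances:
$$A(n,d)=(1+o(1))n^2\quad\text{if } n=4^m\text{ and }0\le\tfrac12(n-\sqrt n)-d=o(n^{1/4}).\tag{7}$$
The once shortened Kerdock code attains (6) for $k=2$ and any $\varepsilon<1$. The Kerdock code itself shows that (6) fails for $\varepsilon=0$.

Table I compares the new bounds with the optima of the two programs (Theorems 4 and 5). In it, $k\ge2$ is fixed, and $c,c'>0$ depend only on $k$.

| $n-2d$ | new upper bound | earlier bound |
|---|---|---|
| $\sqrt n-\varepsilon+o(1)$, with $0<\varepsilon<1$ and $d$ even | $(\frac12+o(1))n^2$ | Schrijver: at least $(\frac1{1+\varepsilon}-o(1))n^2$ |
| $z_k+\theta$, with $\theta\to\infty$ and $\theta=o(n^{1/4})$ | $(2+o(1))\binom nk$ | Delsarte: at least $c\theta n^k$ |
| $z_k+c'n^{1/4}+O(1)$ | $O(n^k)$ | Delsarte: of order at least $n^{k+1/4}$ |

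TABLE I. NEW UPPER BOUNDS ON $A(n,d)$

The gains concern large $n$ and these ranges of $d$. We obtain no new entries in the tables for $n\le28$, and only in the first row do we claim a gain over Schrijver's program.

### C. Some background

For $n-2d$ of order $\sqrt n$, the standard upper bounds come from linear programming; see McEliece, Rodemich, Rumsey, and Welch [12], Levenshtein [11], and Pang, Mahdavifar, and Pradhan [14]. For fixed $k$, Levenshtein's bound is $(1+o(1))\binom nk$ at $n-2d=z_k-1$ and $(2+o(1))\binom nk$ at $n-2d=z_k$. What is new in (6) and (5) is that the first value persists almost up to $z_k$, and the second far beyond it.

The closest earlier result is Balla's theorem [3] that $A(n,d)\le(2+o(1))n$ if $n-2d=o(n^{1/3})$. It concerns $k=1$, and (5) is a counterpart for all higher degrees. At the Kerdock distance itself, Cohn, de Laat, and Leijenhorst [4] proved exact optimality for lengths 64, 256, and 1024, and they report that Cheng has settled the remaining lengths. Statement (7) concerns smaller distances.

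Schrijver's program was strengthened by Laurent [10], by Gijswijt, Mittelmann, and Schrijver [6], and by Polak [16]. We know of no asymptotic evaluation of those programs in our range, and we make no comparison with them. The exponential improvements of [12] in [13] and [1], and Salmon's determination [17] of the exponent of the Delsarte bound, concern fixed $d/n<\frac12$. Theorem 4 applies to the full linear program, and hence to every choice of Delsarte polynomial.

Several ingredients are borrowed. The polynomial $G_k^2/(t-\tau_k)$ is of the type used in [12]. The induction in Proposition 1 is Askey's [2]. Proposition 3 is a variant of an inequality of Pfender [15]. Counting eigenvalues by closed walks in small balls, as in Proposition 4, was used by Jiang, Tidor, Yao, Zhang, and Zhao [7].

## II. THE RANK OF THE MATRIX OF DEGREE $k$

In this section $k\ge2$ satisfies (3). Write $\tau:=\tau_k$, $G:=G_k$, and $g:=G/(t-\tau)$. Let
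$$\theta\ge0,\qquad s:=\tau+\theta/n,\qquad 7(1+\theta)\sqrt s<1.\tag{8}$$
Let $C\subseteq\Omega$ have $N\ge1$ words, with $t(X,Y)\le s$ for distinct $X,Y\in C$. Call an ordered pair of distinct code words *far* if $t(X,Y)\le-\sqrt{2s}$, and *ordinary* otherwise. Define
$$L(f):=\frac1N\sum_{X,Y\in C}f(t(X,Y)),\qquad L'(f):=L(f)-f(1),$$
and put $S:=L(G^2)\ge1$ and $H_{i,j}:=L(p_ip_j)$.

The trace inner product of positive semidefinite matrices is nonnegative, and a symmetric matrix $M$ satisfies $(\operatorname{tr}M)^2\le\operatorname{rank}M\cdot\operatorname{tr}M^2$. Hence
$$H_{i,j}\ge0,\qquad H_{i,i}\ge N,\qquad N\le m_kS.\tag{9}$$

Put $\phi_l:=p_l(\tau)/p_{k-1}(\tau)$. By interlacing, $\phi_l>0$ for $0\le l<k$. The Christoffel–Darboux formula gives
$$q:=\sum_{l<k}\phi_lp_l=\frac{\alpha_kp_k}{t-\tau}=\alpha_k\sqrt{m_k}\,g.\tag{10}$$
We need the size of $\Phi:=\sum_{l<k}\phi_l^2$. Let $E_l:=\alpha_l^2\phi_{l-1}^2-\alpha_{l-1}\alpha_l\phi_{l-2}\phi_l$, with $\phi_{-1}:=0$. Then $E_1=\alpha_1^2\phi_0^2$ and $E_k=\alpha_k^2$, and (2) gives
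$$E_{l+1}-E_l=(\alpha_{l+1}^2-\alpha_l^2)\phi_l^2+(\beta_l-\beta_{l-1})\alpha_l\phi_{l-1}\phi_l.$$
Sum over $l$ and use (3). For the cube, use also $\beta_l=0$ and $\alpha_{l+1}^2-\alpha_l^2\le1/n$. We get
$$\Phi\le2n\alpha_k^2,\qquad\text{and for the cube}\quad\Phi\ge n\alpha_k^2.\tag{11}$$

**Proposition 1:** $L(Gg)\ge0$ and $L(g^2)\le2n\,(S+4\tau L(Gg))$.

*Proof:* The first inequality follows from (9) and (10). For the second we need two monotonicity properties.

Let $0\le j\le i$ and $i+j+2\le2k$. Expanding $L(tp_{i+1}p_j)$ by (2) in two ways gives
$$\alpha_{j+1}H_{i+1,j+1}=\alpha_{i+1}H_{i,j}+(\beta_{i+1}-\beta_j)H_{i+1,j}+\alpha_{i+2}H_{i+2,j}-\alpha_jH_{i+1,j-1}.$$
By (3) and (9),
$$\alpha_{j+1}(H_{i+1,j+1}-H_{i,j})\ge\alpha_j(H_{i+2,j}-H_{i+1,j-1}).$$
Since $\alpha_0=0$, induction on $j$ gives $H_{i,j}\le H_{i+1,j+1}$. So $H_{i,i-r}\le H_{k,k-r}$ for $0\le r\le i\le k$.

Next, the ratios $\rho_l:=\phi_l/\phi_{l-1}$ satisfy $\alpha_1\rho_1=\tau$ and $\alpha_{l+1}\rho_{l+1}=\tau-\beta_l-\alpha_l/\rho_l$. By (3) and induction, $\rho_1\ge\dots\ge\rho_{k-1}$. As $\phi_{k-1}=1$, this gives $\phi_{i-r}\le\phi_{i-1}\phi_{k-r}$ for $1\le r\le i<k$. By Cauchy–Schwarz, $\sum_i\phi_i\phi_{i-r}\le\Phi\phi_{k-r}$.

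Together these yield
$$L(q^2)\le\Phi H_{k,k}+2\Phi\sum_{r=1}^{k-1}\phi_{k-r}H_{k,k-r}\le\Phi\,(H_{k,k}+2L(p_kq)).$$
Divide by $\alpha_k^2m_k$, and use (10), (11), and $\alpha_k\le2\tau$. ∎

This shows that ordinary pairs contribute little to $S$.

**Proposition 2:** $\displaystyle\frac1N\sum_{(X,Y)\text{ ordinary}}G(t(X,Y))^2\le7(1+\theta)\sqrt s\,S$.

*Proof:* Put $B:=L'((s-t)g^2)$ and $V:=(\theta/n)L(g^2)$. As $Gg=(t-\tau)g^2$, we have $L(Gg)\le g(1)-B+V$. By (8), $8\theta\tau\le\frac12$. So Proposition 1 gives
$$V\le2\theta S+\tfrac12L(Gg)\le2\theta S+\tfrac12(g(1)-B+V).$$
Since $g(1)=1/(1-\tau)\le4S$, it follows that $B+V\le4(1+\theta)S$.

For $t\le s$ we have $|t-\tau|\le(s-t)+\theta/n$. Hence $L'(|t-\tau|g^2)\le4(1+\theta)S$. Finally, $G^2=|t-\tau|^2g^2$, and an ordinary pair has $|t-\tau|\le\sqrt{2s}+s\le\frac74\sqrt s$. ∎

**Proposition 3:** Fix $X\in C$, and let $T_r$ be the sum of $|t(X,Y)|^r$ over all $Y$ with $(X,Y)$ far. Then $T_2\le2$ and $T_4\le1+2s$.

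*Proof:* Let $y$ be the sum of $|t(X,Y)|^r\hat Y$ over these $Y$. Then
$$T_{r+1}^2=\langle\hat X,y\rangle^2\le\|y\|^2\le T_{2r}+sT_r^2.$$
For $r=1$, the bound $T_1\le T_2/\sqrt{2s}$ gives $T_2^2\le T_2+\frac12T_2^2$. For $r=3$, the bounds $T_6\le T_4$ and $T_3^2\le T_2T_4$ give $T_4^2\le(1+2s)T_4$. ∎

The next step uses more than three code words at a time.

**Proposition 4:** Fix $\eta\in(0,1)$. Consider a sequence of codes as above with $(1+\theta)\sqrt s\to0$, in which every far pair satisfies
$$|G(t)|\le\min\{2t^2,\ (1-\eta)|t|\}.\tag{12}$$
Then $N\le(1+o(1))m_k$.

*Proof:* Propositions 2 and 3 give $S\le1+o(1)S+4(1+2s)$, so $S=O(1)$. Fix $\gamma\in(0,1)$ and a positive integer $r$. Join $X,Y\in C$ by an edge if $t(X,Y)\le-\gamma$. For large $n$, edges are far pairs, so all degrees are at most $\Delta:=2/\gamma^2$.

The matrix $\Gamma:=(G(t(X,Y)))_{X,Y\in C}$ has rank at most $m_k$. Write $\Gamma=I+F+E$, where $F$ consists of the entries on edges. By Propositions 2 and 3 and by (12),
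$$\operatorname{tr}E^2\le(8\gamma^2+o(1))N.\tag{13}$$

Let $W$ have entry $|t(X,Y)|$ on edges and 0 elsewhere. For a nonnegative vector $y$ supported on $U\subseteq C$,
$$0\le\Big\|\sum_Yy_Y\hat Y\Big\|^2\le(1+s|U|)\,y^{\mathsf T}y-y^{\mathsf T}Wy.$$
By Perron–Frobenius, the principal submatrix of $W$ on $U$ has norm at most $1+s|U|$.

A closed walk of length $2r$ from $X$ stays in the ball of radius $r$ about $X$, which has at most $(\Delta+1)^r$ vertices. Hence $(W^{2r})_{X,X}\le1+o(1)$, uniformly in $X$. By (12),
$$\operatorname{tr}F^{2r}\le((1-\eta)^{2r}+o(1))N.\tag{14}$$

Let $\mathcal V$ be the span of the eigenvectors of $F$ with eigenvalue greater than $-1+\eta/2$. Its codimension is at most $(1-\eta/2)^{-2r}\operatorname{tr}F^{2r}$. A unit vector $y\in\mathcal V\cap\ker\Gamma$ satisfies $y^{\mathsf T}Ey\le-\eta/2$. So this intersection has dimension at most $4\eta^{-2}\operatorname{tr}E^2$. With (13) and (14),
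$$\frac{N-m_k}N\le\frac{\dim\ker\Gamma}N\le\Big(\frac{1-\eta}{1-\eta/2}\Big)^{2r}+\frac{32\gamma^2}{\eta^2}+o(1).$$
As $r$ and $\gamma$ are arbitrary, the proposition follows. ∎

We now specialise to the cube.

**Theorem 1:** Let $2\le k\le n/8$, $\theta\ge0$, and $s:=(z_k+\theta)/n$. If $7(1+\theta)\sqrt s<1$ and $n-2d\le z_k+\theta$, then
$$A(n,d)\le\frac{2(1+s)}{1-7(1+\theta)\sqrt s}\binom nk.$$

*Proof:* By (4), far pairs satisfy $G^2\le t^4$. Propositions 2 and 3 give $S\le1+7(1+\theta)\sqrt s\,S+(1+2s)$. Now apply (9). ∎

Since $z_k\le2\sqrt{kn}$, this implies (5).

**Theorem 2:** Fix $\varepsilon>0$. If $2\le k=o(n)$ and $n-2d\le z_k-\varepsilon$, then $A(n,d)\le(1+o(1))\binom nk$.

*Proof:* Take $\theta=0$, so $s=\tau\to0$. Fix $\eta\in(0,\frac12)$. Let $D$ be the set of those $X\in C$ for which some $Y\in C$ has $t(X,Y)\le-1+\eta/k$. Such a $Y$ also belongs to $D$. We first show that $D$ is small, assuming it to be nonempty.

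Put $f:=(t-\tau+\varepsilon/n)g^2=Gg+(\varepsilon/n)g^2$, and let $L_D$ be the functional $L$ of the code $D$. By (9), (10), and (11),
$$L_D(f)\ge\frac\varepsilon n\cdot\frac{\Phi|D|}{\alpha_k^2m_k}\ge\frac{\varepsilon|D|}{m_k}.$$

On the other hand, $f(1)=1+o(1)$, and $f\le0$ on pairs of distinct code words. If $-1\le t\le-1+\eta/k$, then, with $\zeta$ running over the zeros of $G$,
$$|G(t)|=\prod_\zeta\Big(1-\frac{1-|t|}{1-\zeta}\Big)\ge1-\frac\eta{1-\tau}.$$
So $f(t)\le-1+2\eta+o(1)$ for these $t$. Hence $L_D(f)\le2\eta+o(1)$, and $|D|\le(2\eta/\varepsilon+o(1))m_k$.

By (4), far pairs in $C\setminus D$ satisfy $|G(t)|\le t^2$ and $|G(t)|\le(1-\eta/k)^{k-1}|t|\le e^{-\eta/2}|t|$. Proposition 4 gives $|C\setminus D|\le(1+o(1))m_k$. Since $\eta$ is arbitrary, the theorem follows. ∎

## III. CONSTANT-WEIGHT CODES

If $w/n$ stays below $\frac12$ by a fixed amount, no two words are nearly complementary. This gives the constant 1 on both sides of $\tau_k$.

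### A. The Hahn recurrence

We state the recurrence for two weights, as Section IV needs that case. Put $z(X,Y):=n-2|X\triangle Y|$ and $\Omega_a:=\{Y\mid z(\emptyset,Y)=a\}$. For uniform $Y\in\Omega_a$ and $Z\in\Omega_b$, the variable $c=z(Y,Z)$ is an affine function of the hypergeometric variable $|Y\cap Z|$. Its monic orthogonal polynomials are Hahn polynomials. By [9, Section 9.5], they satisfy $\pi_{l+1}=(c-B_l)\pi_l-C_l\pi_{l-1}$ with
$$\begin{aligned}B_l&=\frac{ab(n+2)}{(n-2l)(n-2l+2)},\\ C_l&=\frac{l(n+2-l)\,((n-2l+2)^2-a^2)\,((n-2l+2)^2-b^2)}{(n-2l+1)(n-2l+2)^2(n-2l+3)}.\end{aligned}\tag{15}$$

For the slice, $a=b=v-w$ and $t=n(c-B_0)/(4wv)$. So $\beta_l=n(B_l-B_0)/(4wv)$ is nondecreasing in $l$. Moreover $\alpha_l^2=l\psi(l)/n$, where
$$\psi(l):=\frac{n^3(n+2-l)}{(n-2l+1)(n-2l+2)^2(n-2l+3)}\Big(\frac{(w-l+1)(v-l+1)}{wv}\Big)^2.$$
For $l=o(w)$ we have $\psi(l)=1+o(1)$ and $\psi(l+1)-\psi(l)=O(1/w)$. Hence $\alpha_{l+1}^2-\alpha_l^2=(1+o(1))/n$. So (3) holds for large $n$ if $k=o(w)$.

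### B. Application to constant-weight coding

**Theorem 3:** Fix $\varepsilon>0$. Let $w\le(\frac12-\varepsilon)n$ and $2\le k=o(w)$. Let $s:=\tau_k+\theta/n$, where $\tau_k$ refers to the slice and $\theta\ge0$. If $(1+\theta)\sqrt s\to0$ and $d\ge2(1-s)wv/n$, then
$$A(n,d,w)\le(1+o(1))\tbinom nk.$$

*Proof:* Distinct code words have $t\le s$. A far pair has $\sqrt{2s}\le|t|\le w/v\le1-2\varepsilon$. Hence $(|t|+\tau_k)/(1-\tau_k)=(1+o(1))|t|<1$, uniformly. As all zeros of $G_k$ lie in $[-\tau_k,\tau_k]$,
$$|G_k(t)|\le\Big(\frac{|t|+\tau_k}{1-\tau_k}\Big)^k\le(1+o(1))t^2.$$
So (12) holds with $\eta=\varepsilon$ for large $n$, and Proposition 4 applies. ∎

If $k$ is fixed and $w/n$ is also bounded away from 0, then $\tau_k$ has order $n^{-1/2}$, and the condition on $\theta$ reads $\theta=o(n^{1/4})$.

## IV. COMPARISON WITH THE DELSARTE AND SCHRIJVER BOUNDS

One estimate handles all high degrees. Consider a binomial or hypergeometric variable with parameters at most $n$ and variance of order $n$. By Stirling's formula, each value within $O(\sqrt n)$ of the mean has probability at least a constant times $n^{-1/2}$. Also, for fixed $r$ and $r\le l\le n/2$, both $\binom nl$ and $h_l$ are at least a constant times $n^r$. So at such a value, uniformly for $r\le l\le n/2$,
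$$\text{a function with mean square }1/\tbinom nl\text{ or }1/h_l\text{ is }O(n^{1/4-r/2}).\tag{16}$$

### A. The linear program

The Delsarte bound for codes with $t\le s$ is the largest total mass of a nonnegative measure $A$ on the values of $t$ such that $A$ has mass 1 at $t=1$, has no other mass above $s$, and satisfies $A(G_l):=\int G_l\,dA\ge0$ for all $l$.

**Theorem 4:** Fix $k\ge2$. Let $\Omega$ be the cube, or a slice with $w/n$ in a fixed compact subinterval of $(0,\frac12)$. There is a constant $c>0$ such that, if $\theta\to\infty$ and $\theta\le n^{1/4}$, the Delsarte bound for $s=\tau_k+\theta/n$ is at least $c\theta n^k$ for large $n$.

*Proof:* On the cube we use even distances only. There $G_{n-l}=G_l$, so it suffices to consider $l\le n/2$. We construct two measures.

By the recurrences, for fixed $l$ the polynomial $n^{l/2}G_l(u/\sqrt n)$ equals the monic Hermite polynomial $\mathrm{He}_l(u)$, up to $O(n^{-1/2})$ in each coefficient. Consider the map that sends $k$ nodes and $k$ weights to the integrals of $\mathrm{He}_0,\dots,\mathrm{He}_{2k-1}$. At the Gauss–Hermite rule its value is $(1,0,\dots,0)$. Its Jacobian there is nonsingular, since no nonzero polynomial of degree below $2k$ has $k$ double zeros. So we can reach $(1,\eta,\dots,\eta)$ by moving the nodes and weights by $O(\eta)$.

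Take $\eta$ to be a small constant times $\theta/\sqrt n$. Divide the nodes by $\sqrt n$ and round them down to admissible values of $t$. In the variable $u$, all errors are $O(n^{-1/2})=o(\eta)$. We obtain a probability measure $\mu$ on $t\le s$ and constants $c_1,c_2>0$ with
$$\mu(G_l)\ge c_1\theta n^{-(l+1)/2}\quad(1\le l<2k),\qquad\mu(G_{2k})\ge-c_2n^{-k}.$$
Also $\mu(G_l)=O(n^{-k-1/2})$ for $l>2k$. For $l=2k+1$ this follows from the Hermite approximation, and for larger $l$ from (16).

Put $c:=c_1/(16c_2^2)$ and $\gamma:=1/(4cc_2\theta)$. There is a nonnegative measure $\mu'$ on $t\le0$ with
$$\mu'(G_l)=(1+o(1))(-\gamma)^l\quad(l\le2k),\qquad|\mu'(G_l)|\le(1+o(1))\gamma^{2k+1}\quad(l>2k).$$
It comes from the distribution of $t(X,Y)$ for the following random $Y$.

- On the cube, flip each coordinate of $X$ independently with probability $(1+\gamma)/2$. Discard odd distances and double the remaining mass. The integral of $G_l$ is $(-\gamma)^l+(-\gamma)^{n-l}$.
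- On the slice, choose a uniform subset of $X$ of size $r:=\lfloor\gamma n\rfloor$, and then a uniform $Y$ disjoint from it. The matrix with entries $\binom{|X\setminus Y|}r$ has eigenvalues $(-1)^l\binom{w-l}{r-l}\binom{n-r-l}{w-l}$ (Wilson [20]). So the integral of $G_l$ is $(-1)^l\binom rl/\binom{n-r}l$.

In both cases, delete the mass on $t>0$. By Hoeffding's inequality it is smaller than any power of $1/n$, and $|G_l|\le1$.

Let $A$ be the unit mass at 1 plus $c\theta n^k\mu+\frac12\gamma^{-2k-1}\mu'$. For $1\le l<2k$ and large $n$, using $\gamma^{-1}\le\sqrt n$,
$$A(G_l)\ge(cc_1\theta^2-\gamma^{-2})\,n^{(2k-1-l)/2}=0.$$
Further, $A(G_{2k})\ge-cc_2\theta+(2-o(1))cc_2\theta\ge0$, and $A(G_l)\ge\frac12-o(1)$ for $l>2k$. So $A$ is feasible. ∎

### B. The semidefinite program

Schrijver's bound $\mathrm{Sch}(n,d)$, program (22) of [18], can be stated as follows. Maximize $\sum_Yx(\emptyset,\emptyset,Y)$ over all functions $x$ on triples of words that depend only on the multiset of the three distances, subject to:

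(i) $x(\emptyset,\emptyset,\emptyset)=1$, and $x=0$ if one of the distances lies in $\{1,\dots,d-1\}$;

(ii) $0\le x(\emptyset,Y,Z)\le x(\emptyset,\emptyset,Y)$ and $x(\emptyset,\emptyset,Y)+x(\emptyset,\emptyset,Z)\le1+x(\emptyset,Y,Z)$;

(iii) $R:=(x(\emptyset,Y,Z))_{Y,Z}$ and $R':=(x(Y,Y,Z))_{Y,Z}-R$ are positive semidefinite.

Let $d$ be even, put $j:=n-2d$, and assume $\sqrt n-j\to\varepsilon\in(0,1)$. Fix $\nu$ with $0<\nu<1/(1+\varepsilon)$. We construct a feasible solution of value greater than $N:=\nu n^2$.

Put $\delta:=(1-\varepsilon)/(1+\varepsilon)$. Fix $\gamma\in(0,1)$ so close to 1 that the following numbers are all positive:
$$\kappa_3:=1-\delta\gamma^3-2\varepsilon\nu,\qquad\kappa_4:=1+\delta\gamma^4-2\nu,\qquad\kappa_l:=1+\delta(-\gamma)^l\quad(l=1,2,5).$$

Choose $j'\equiv n\pmod4$ with $j'-4<-n/j\le j'$. Let $\mu$ be the measure on $\{j,j',j'-4\}$ with mass 1, mean 0, and second moment $n$. Its weight at a node $a$ is $(n+bc)/((a-b)(a-c))$, where $b,c$ are the other nodes, and this is nonnegative. Call the points of its support *central*. They satisfy $a^2=n+O(\sqrt n)$. Reducing $a^3$ modulo the cubic that vanishes at the nodes gives
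$$\sum_a\mu(a)a^3=n(j-n/j)+O(\sqrt n)=-(2\varepsilon+o(1))n.\tag{17}$$

Choose $f\equiv n\pmod4$ with $f=-\gamma n+O(1)$. Put $A_a:=N\mu(a)$ for central $a$, $A_f:=\delta$, and $A_a:=0$ otherwise. Define
$$\lambda(a,b,c):=\frac{A_aA_bA_c}N\Big(1+\frac{abc}{n^2}\Big)\tag{18}$$
if at most one of $a,b,c$ equals $f$, and $\lambda:=0$ otherwise. Then $\lambda$ is symmetric, and nonnegative for large $n$.

Let $T(a,b,c)$ count the pairs $(Y,Z)\in\Omega_a\times\Omega_b$ with $z(Y,Z)=c$. It is the multinomial coefficient with parts
$$\tfrac14(n+a+b+c),\quad\tfrac14(n+a-b-c),\quad\tfrac14(n-a+b-c),\quad\tfrac14(n-a-b+c),$$
so it is symmetric. On the support of $\lambda$, these parts are integers of order $n$.

Set $x(X,X,X):=1$. Set $x(X,X,Y):=A_a/|\Omega_a|$ if $X\ne Y$ and $z(X,Y)=a$. For three distinct words with values $a,b,c$ of $z$, set $x:=\lambda(a,b,c)/T(a,b,c)$.

Condition (i) is clear. Condition (ii) holds for large $n$. Indeed, $A_a$ and $\lambda(a,b,c)/A_a$ are polynomially bounded, whereas $|\Omega_a|$ and $T(a,b,c)/|\Omega_a|$ are exponentially large on the support.

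To check (iii) we use the block-diagonalisation of the Terwilliger algebra [18, Section II]. It provides an orthonormal basis $u_{l,r,i}$, with $0\le l\le n/2$, $1\le r\le h_l$, and $l\le i\le n-l$, where $u_{l,r,i}$ is supported on the words of weight $i$. The matrices $\sum_ru_{l,r,i}u_{l,r,i'}^{\mathsf T}$ form a basis of the algebra. For $Y\in\Omega_a$ and $Z\in\Omega_b$ with $z(Y,Z)=c$, put
$$Q_l(a,b,c):=h_l^{-1}\sqrt{|\Omega_a||\Omega_b|}\sum_ru_{l,r,|Y|}(Y)\,u_{l,r,|Z|}(Z).$$
This is an inner product of unit vectors, so $|Q_l|\le1$.

For uniform $Y$ and $Z$, the functions $\sqrt{h_l}\,Q_l$ form an orthonormal basis of the functions of $c$. Binomial inversion of [18, (7)] shows that the mean of $Q_l\binom{|Y\cap Z|}m$ is zero for $m<l$ and positive for $m=l$. So they are the orthonormal Hahn polynomials (cf. Vallentin [19]). In the notation of (15),
$$Q_l=\pi_l/\sqrt{h_lC_1\cdots C_l}.\tag{19}$$

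After deleting zero rows and columns and rescaling, the $l$th block of $R$ is the matrix
$$M_l(a,b):=[a=b]+\frac1{\sqrt{A_aA_b}}\sum_c\lambda(a,b,c)Q_l(a,b,c),\tag{20}$$
indexed by those $a$ with $A_a>0$ and $l\le(n-|a|)/2$. For $l=0$ it is bordered by the row and column of $\emptyset$, with diagonal entry 1 and other entries $\sqrt{A_a}$.

**Proposition 5:** $R$ is positive semidefinite for large $n$.

*Proof:* Let $b$ be central, and let $a$ be central or equal to $f$. The weights $\mu(c)(1+abc/n^2)$ form a probability measure on the central values $c$, with mean $ab/n=B_0$. Denote averages for this measure by a bar. For central $a,b$, (18) and (20) give
$$\begin{aligned}M_l(a,b)&=[a=b]+\sqrt{\mu(a)\mu(b)}\,\Big(N\bar Q_l(a,b)+\delta\big(1+\tfrac{abf}{n^2}\big)Q_l(a,b,f)\Big),\\ M_l(f,b)&=\sqrt{\delta A_b}\;\bar Q_l(f,b),\qquad M_l(f,f)=1.\end{aligned}\tag{21}$$
The vectors $e:=(\sqrt{\mu(a)})_a$ and $e':=(a\sqrt{\mu(a)/n})_a$ are orthonormal. The matrix $K:=ee^{\mathsf T}+(f/n)e'e'^{\mathsf T}$ has norm 1, and its entries $\sqrt{\mu(a)\mu(b)}(1+abf/n^2)$ are nonnegative.

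*The block $l=0$.* Here $Q_0=1$. The Schur complement of the entry of $\emptyset$ is $(I+\delta K)\oplus(1-\delta)$, which is positive definite.

*The entries $M_l(f,b)$ for $l\ge1$.* We claim that $\bar Q_l(f,b)=o(1/n)$ uniformly, so that these entries are $o(1)$. For $l=1$ we have $\bar\pi_1=0$. For $l=2$ we have $\bar\pi_2=\overline{c^2}-B_0^2-C_1$. Both $\overline{c^2}-B_0^2$ and $C_1$ equal $(1-\gamma^2)n+o(n)$, and the denominator in (19) has order $n^2$. For $l\ge3$, (16) gives $O(n^{-5/4})$.

The blocks have order at most 4. So it remains to bound the least eigenvalue of their central parts away from 0.

*The blocks $l\ge5$.* By (16), $N\bar Q_l(a,b)=O(n^{-1/4})$. The last term in (21) is dominated entrywise in absolute value by $\delta K$. So the least eigenvalue is at least $1-\delta-o(1)$.

*The blocks $1\le l\le4$.* For central $a,b$, (15) gives
$$B_l=ab/n+O(1/n),\qquad C_l=ln+O(1),\qquad C_1=n-1+o(1).$$
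So the denominator in (19) is $(1+o(1))n^l$, and $Q_l(a,b,f)=(-\gamma)^l+o(1)$. For central $c$ we have $c^2=n+O(\sqrt n)$, and the recurrence gives
$$\pi_2=(c-ab/n)^2-n+1+o(1),\quad\pi_3=c^3-3nc+O(\sqrt n),\quad\pi_4=-2n^2+o(n^2).$$
Average these, using (17) and $(ab/n)^2\to1$. Up to $o(1)$,
$$N\bar Q_1=0,\qquad N\bar Q_2=-2\varepsilon\nu\frac{ab}n,\qquad N\bar Q_3=-2\varepsilon\nu-2\nu\frac{ab}n,\qquad N\bar Q_4=-2\nu.$$
By (21), in all four cases the central part of $M_l$ equals
$$I+(\kappa_l-1)ee^{\mathsf T}+(\kappa_{l+1}-1)e'e'^{\mathsf T}+o(1).$$
Its least eigenvalue is at least $\min\{1,\kappa_l,\kappa_{l+1}\}-o(1)$. ∎

**Proposition 6:** $R'$ is positive semidefinite for large $n$.

*Proof:* The matrix $R+R'$ belongs to the Bose–Mesner algebra of the cube. Its eigenvalues are
$$1+\delta G_l(f/n)+N\sum_a\mu(a)G_l(a/n)\qquad(0\le l\le n).$$
All distances used are even, so we may assume $l\le n/2$. For $l=0$ the eigenvalue exceeds 1. For $l\ge5$ it is at least $1-\delta-o(1)$, by (16). For $l=1,2,3,4$, the polynomial $l!\binom nlG_l(a/n)$ equals
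$$a,\qquad a^2-n,\qquad a^3-(3n-2)a,\qquad a^4-(6n-8)a^2+3n(n-2).$$
By the moments of $\mu$, these four eigenvalues are $\kappa_l+o(1)$. So the least eigenvalue of $R+R'$ is bounded below by a positive constant.

The row and column of $R'$ indexed by $\emptyset$ are zero. After deleting this row and column from $R$, the row of any $Y\in\Omega_a$ has sum $O(n^4)/|\Omega_a|$ if $A_a>0$, and is zero otherwise. So the remaining part of $R$ has norm $o(1)$, and the proposition follows. ∎

Thus $x$ is feasible, with value $1+\delta+\nu n^2$. Since $\nu<1/(1+\varepsilon)$ was arbitrary, Theorem 2 with $k=2$ gives:

**Theorem 5:** If $d$ is even and $\sqrt n-(n-2d)\to\varepsilon\in(0,1)$, then
$$A(n,d)\le\Big(\frac12+o(1)\Big)n^2,\qquad\text{whereas}\qquad\mathrm{Sch}(n,d)\ge\Big(\frac1{1+\varepsilon}-o(1)\Big)n^2.$$

Such parameters exist for every $\varepsilon\in(0,1)$. For $j\to\infty$, take $n=j^2+2\varepsilon j+O(1)$ with $n\equiv j\pmod4$, and $d=(n-j)/2$.
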